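# Limits of Smoothed Splitting for Counting: Exponential Underestimation on Random k-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that splitting with local moves breaks down on random $k$-SAT just above the clustering density, for large fixed $k$, and that smoothing does not prevent this. We consider clause densities between $2^k(\ln k+3\ln\ln k)/k$ and $2^k\ln 2-k$. The levels are chosen before the run. The algorithm may use $e^{\kappa n}$ particles and moves, where $\kappa=1/(k\ln^{5/2}k)$, and any invariant moves that flip at most $n/(2k\ln^2k)$ of the $n$ variables at a time.

For every clause-by-clause smoothing, for the usual discrete levels, and for any combination of the two, the estimate is with high probability too small by a factor $e^{\kappa n}$, either at the last level or at one specified earlier level. We show that the final estimate itself is too small by this factor in three cases: the smoothed splitting method with the step function and the Gibbs sampler; clause insertion with moves that ignore later clauses; and tempering, from density $1.6\cdot 2^k\ln k/k$ on. The bounds are unconditional. They hold in a range where the solutions are known to be approximately countable in polynomial time by other means.

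**Keywords.** Counting, Splitting, Rare Event, Random Satisfiability, Lower Bounds.

## 1 Introduction: Splitting Without Mixing

Our purpose is to find out how far the splitting method can go in counting the solutions of a typical SAT formula, and whether smoothing takes it any further.

The method [16] proceeds as follows:

1. Write the number of solutions as $2^n\ell$, where $\ell$ is a rare-event probability.
2. Join the whole space to the solution set by a decreasing sequence of sets.
3. Carry $N$ particles down this sequence. At each level, discard those outside the new set, clone the others, and move them by a Markov kernel.
4. Estimate $\ell$ by the product of the surviving fractions.

The *smoothed splitting method* (SSM) of Cérou, Guyader, Rubinstein and Vaisman [4] takes the intermediate sets in the continuous cube $(0,1)^n$. Its analysis in [4] assumes perfect mixing at every level. For the actual Gibbs sampler, it is argued in [4, Section 4.2] that mixing inside each of the boxes that make up a level set is enough. This leaves two questions:

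(i) Can cloning make up for the lack of global mixing?

(ii) Can a well chosen smoothing enlarge the class of formulas that splitting counts?

We study both on random $k$-SAT with $k$ large, at densities from $2^k(\ln k+3\ln\ln k)/k$ to $2^k\ln2-k$. We assume local moves, levels chosen before the run, and a budget of $e^{\kappa n}$ particles and moves.

Theorem 4.1 concerns (ii). Whatever the clause-by-clause smoothing and whatever the moves, the algorithm is exponentially wrong at one of two levels. This includes the three functions proposed in [4], the discrete method, and the combination of the two suggested in [4, Section 6].

Theorems 5.1–5.3 concern (i). They exclude the possibility that an early error is cancelled later, and so show that the final count is exponentially too small. They cover SSM with the step function and the Gibbs sampler, on-line clause insertion, and tempering. The last of these includes annealed importance sampling [15] and needs a density of at least $1.6\cdot2^k\ln k/k$. The step function is the one for which the claim of [4, Section 4.2] was made, so that claim is false in general. Corollary 5.4 extends Theorems 4.1 and 5.1 to adaptive levels on a grid of linear size, when the rarity parameter is a small enough constant.

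Two recent developments put this range in context. For large $k$, solutions can be sampled in polynomial time below the clustering (reconstruction) density, which is $(1+o_k(1))2^k\ln k/k$; see [10], [17] and the account in [12, Section 1]. In [17] this is done by Gibbs updates between clause insertions. To leading order in $k$, our range begins where these results end. On the other hand, He, Li and Yang [12] count approximately in deterministic polynomial time up to density $2^k\ln2-\frac32\ln2+o_k(1)$, by a recursion on moments. The failure proved here is therefore due to the method and not to the problem.

The closest earlier work is that of Achlioptas and Coja-Oghlan [1], who proved that at such densities the solutions shatter into regions separated by high barriers. Our Lemma 4.3 extends their first moment computation around a solution to arbitrary smoothings. Shattering gives slow mixing at the last level, but splitting is designed to work without it, so a further argument is needed. Other lower bounds treat low-degree search algorithms [3], stable samplers for spin glasses [9], simulated annealing on particular graph families [6], and the spectral gap of tempering chains [18]. The mechanism behind our results is related to the notion of persistence in [18] and to the physical picture of state following [19]. That an unbiased estimator may typically be far too small is well known [5], [11].

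Our argument turns unbiasedness against the estimator. On average, the particle weight found in any set equals the volume of that set. Below a certain level, the solutions are surrounded by a shell whose volume is exponentially smaller than $\ell$, so almost no weight enters through it. The particles must therefore be inside the shell already at that level. But the inside is then an exponentially small part of the level set, and particles that carry the correct weight are not found there.

Section 2 describes the random formula and Section 3 the algorithms. Section 4 treats arbitrary smoothings, and Section 5 the final estimator. Section 6 lists some open questions.

## 2 Presentation of the random SAT problem

The formula has $n$ variables and $m=\lceil\alpha n\rceil$ independent clauses. Clause $j$ consists of a uniform $k$-subset $C_j$ of the variables, with independent uniform signs. It also carries an independent *mark* $\xi_j$, uniform on $[0,1]$, which will serve to order the clauses. We regard the marks as part of the formula.

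Let $V(x)$ be the number of clauses violated by $x\in\{0,1\}^n$, let $\mathcal X^*=\{x:V(x)=0\}$, and let $\ell=2^{-n}|\mathcal X^*|$. We put

$$a=\alpha2^{-k},\qquad D=ka,\qquad L=\ln k,\qquad \kappa=\frac1{kL^{5/2}},\qquad R=\frac n{kL^2}=\sqrt L\,\kappa n .$$

Throughout the paper we assume that

$$D\ge L+3\ln L,\qquad \alpha\le 2^k\ln2-k. \tag{1}$$

We also assume that $k$ exceeds a sufficiently large absolute constant. Then $k$ and $\alpha$ are fixed and $n\to\infty$, and "w.h.p." means with probability tending to 1 over the formula. Note that $L^{7/2}\kappa\le a\le\ln2$.

Apart from classical inequalities, we use one result from the literature. It is due to Achlioptas, Coja-Oghlan and Ricci-Tersenghi [2], and we quote it from [7, Theorem 5.2]: if $k\ge4$ and $\alpha\le2^k\ln2-k$, then w.h.p.

$$\tfrac1n\ln\ell\ \ge\ \alpha\ln(1-2^{-k})-0.99\,D\,2^{-k}.$$

It is stated for distinct clauses, and ours are distinct w.h.p. Since also $\mathbb E\ell\le e^{-an}$, we have w.h.p.

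$$e^{-an-k2^{-k}n}\le\ell\le n\,e^{-an}. \tag{2}$$

## 3 Smoothed Splitting Methods

### 3.1 Nested sets

Let $\mu$ be the uniform measure on $(0,1)^n$. We describe a point $y$ by its *signs* $x_i=\mathbb 1_{\{y_i>1/2\}}$ and its *magnitudes* $u_i=|2y_i-1|$, and write $y=(x,u)$. Under $\mu$ these are independent and uniform.

In [4], a true literal has value 1, a false literal on variable $i$ has value $g_\varepsilon((1-u_i)/2)$, and a clause is accepted if its values add up to at least 1. The effect of smoothing is thus to forgive some violated clauses according to their magnitudes. We take this as a definition.

A *waiver rule* is a measurable function $\psi(\xi;u_1,\dots,u_k)$ with values in $\{0,1\}$, symmetric in $u_1,\dots,u_k$. It *waives* clause $j$ at $y$ if $\psi(\xi_j;u_{C_j})=1$. Its *rate* is its integral over $[0,1]^{k+1}$.

A *smoothing* is a nondecreasing family $(\psi_\varepsilon)_{\varepsilon\ge0}$ of waiver rules, with $\psi_0=0$, whose rate is continuous in $\varepsilon$ and tends to 1. It may depend on $k$, $\alpha$ and $n$, but not on the formula. We define

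$$B(\varepsilon,i)=\{y:\text{at most } i \text{ clauses are violated by } x \text{ and not waived by }\psi_\varepsilon\}.$$

This covers the following schemes.

1. **SSM.** Take $i=0$. Up to null sets, the functions (6), (7) and (8) of [4] waive a clause when, respectively,
$$\sum_l(1-u_l)^{1/\varepsilon}\ge1,\qquad \sum_l\Big(1-\frac{u_l}{2\varepsilon}\Big)_+\ge1,\qquad \min_l u_l<2\varepsilon .$$
We call the last one the *step function*.
2. **Discrete splitting.** Take $\varepsilon=0$ and decrease $i$.
3. **Combined splitting.** Decrease both $\varepsilon$ and $i$.
4. **Clause insertion.** Take $i=0$ and $\psi_\varepsilon=\mathbb 1_{\{\xi<\varepsilon\}}$. The clauses are then imposed in order of decreasing marks.

### 3.2 The algorithm

To include tempering, we allow levels given by functions

$$1=G_0\ge G_1\ge\dots\ge G_T=\mathbb 1_{\{x\in\mathcal X^*\}},$$

and we put $\ell_t=\int G_t\,d\mu$. Each *stage* $t$ contains a single move, given by a Markov kernel $K_t$. Several moves at one level are described by repeating that level.

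**Algorithm 3.1. [General Splitting Algorithm]** Draw $N$ independent particles from $\mu$ and give each the weight $1/N$. For $t=1,\dots,T$:

1. **Selection** Multiply the weight of each particle $y$ by $G_t(y)/G_{t-1}(y)$, with $0/0=0$. Let $\widehat\ell_t$ be the total weight. If it is zero, stop and set all later estimates to zero.
2. **Cloning (optional)** Replace the population by $N$ copies of its members, each of weight $\widehat\ell_t/N$. A particle of weight $W$ receives $NW/\widehat\ell_t$ copies on average. The decision to clone may depend on the run so far.
3. **Mutation** Move every particle independently according to $K_t$.

Deliver $\widehat\ell=\widehat\ell_T$, and $2^n\widehat\ell$ as the estimate of $|\mathcal X^*|$.

We call the algorithm *admissible* if the following hold.

- The levels and the kernels are chosen before the run. They may depend on the formula in any way, and on independent pilot runs.
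- Each $K_t$ leaves $G_t\,d\mu$ invariant and changes at most $R/2$ signs.
- $N\le e^{\kappa n}$ and $T\le e^{\kappa n}$.

The kernels need not be reversible or efficiently computable. A sweep of the systematic Gibbs sampler consists of $n$ admissible moves. As in [4, Algorithm 3.2], all particles are moved, not only the new copies.

We write $\mathbb P_F$ and $\mathbb E_F$ for probability and expectation over the run, given the formula. Let $\gamma_t(A)$ be the total weight in the set $A$ at the end of stage $t$. The following facts are standard [8].

**Lemma 3.2.**

1. *$\mathbb E_F\,\gamma_t(A)=\int_AG_t\,d\mu$.*
2. *Given the run up to stage $t$, the expected final weight of the descendants of any collection of current particles is at most their current weight.*
3. *If the $G_t$ are indicators, then all positive weights at stage $t$ are equal, and they are at least $\widehat\ell_{t-1}/N^2$.*

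*Proof.* Selection changes the mean measure $G_{t-1}d\mu$ into $G_td\mu$, and both cloning and mutation preserve it. This gives 1. For 2, selection cannot increase a weight, cloning preserves the expected weight of a family, and mutation does not change weights. For 3, equality of the positive weights is preserved by each step. A survivor of selection thus has weight at least $\widehat\ell_{t-1}/N$, and cloning divides this by at most $N$. ∎

## 4 Statistical Analysis for Arbitrary Smoothings

Fix a smoothing, and choose $\varepsilon_*$ so that $\psi_{\varepsilon_*}$ has rate $L^{-3}$. Consider levels $G_t=\mathbb 1_{B(\varepsilon_t,i_t)}$, where $\varepsilon_t$ and $i_t$ are nonincreasing and end at zero. By convention $\varepsilon_0=i_0=\infty$. Let $t_*\ge1$ be the first stage at which $\varepsilon_t\le\varepsilon_*$ and $i_t\le\kappa n$.

**Theorem 4.1.** *Assume (1) and fix a smoothing. W.h.p. the formula is such that every admissible algorithm with levels of this form satisfies*

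$$\mathbb P_F\Big(\widehat\ell_{t_*-1}\le e^{-\kappa n}\ell_{t_*-1}\ \text{ or }\ \widehat\ell\le e^{-\kappa n}\ell\Big)\ge1-2e^{-\kappa n}.$$

The proof compares the volume close to the solutions with the volume of the whole level set.

### 4.1 Volume close to the solutions

Let $\psi$ be a waiver rule of rate $w\le L^{-3}$, and put

$$\bar\psi(u_1,\dots,u_k)=\int_0^1\psi(\xi;u_1,\dots,u_k)\,d\xi,\qquad \omega(v)=\int\bar\psi(v,u_2,\dots,u_k)\,du_2\cdots du_k .$$

The first lemma says that few magnitudes can waive a clause on their own. It is the reason why no smoothing escapes the theorem.

**Lemma 4.2.** *If $z^2>4w$, then the set $\{\omega\ge z\}$ has measure at most $2w/(kz)$.*

*Proof.* Let $s$ be the smaller of $z/(2k)$ and the measure of $\{\omega\ge z\}$. Take a subset of $\{\omega\ge z\}$ of measure $s$, and let $Z$ be the number of independent uniform variables $u_1,\dots,u_k$ that fall in it. We have $\bar\psi Z\le\bar\psi+Z(Z-1)$. By symmetry,

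$$ksz\le\mathbb E[\bar\psi Z]\le w+(ks)^2\le w+ksz/2 .$$

Hence $s\le2w/(kz)<z/(2k)$, so $s$ is the measure of $\{\omega\ge z\}$. ∎

Put $d=L+3\ln L-2$, so that $d\le 2L$, and let $\theta\in(0,1)$ satisfy

$$D(1-\theta)(1-L^{-2})\ge d. \tag{3}$$

By (1), the value $\theta=1/L$ is always allowed. Define

$$H(y)=\theta^{\,\#\{\text{clauses violated by }x\text{ and not waived by }\psi\text{ at }y\}}.$$

Let $\mathcal N$ be the set of $y$ whose sign vector is within Hamming distance $R$ of some solution. Let $\mathcal R$ be the set of $y$ whose sign vector is at a distance in $[R/2,R]$ from some solution.

**Lemma 4.3.** *W.h.p.*

$$\int_{\mathcal N}H\,d\mu\le e^{\kappa n}\ell\qquad\text{and}\qquad\int_{\mathcal R}H\,d\mu\le L^{-R/5}\ell .$$

*Proof.* Fix $x^*,x\in\{0,1\}^n$ that differ on a set $Q$ of size $q\le R$. We first show that

$$\mathbb E\Big[\mathbb 1_{\{x^*\in\mathcal X^*\}}\int H(x,u)\,du\Big]\le e^{-an}p^q,\qquad p=\frac{c_0}{kL^3}, \tag{4}$$

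where $c_0=e^4(e^4+5)$. This is clear for $q=0$, so let $q\ge1$.

Fix $u$. The integrand is a product of independent factors, one for each clause. If the variable set $C$ of a clause meets $Q$, then violation by $x^*$ and violation by $x$ are disjoint events, each of probability $2^{-k}$. Otherwise they coincide. Each factor therefore has mean

$$1-2^{-k}-2^{-k}(1-\theta)\,\mathbb E_C\big[\mathbb 1_{\{C\cap Q\ne\emptyset\}}(1-\bar\psi(u_C))\big].$$

For $i\in Q$, the event $C\cap Q=\{i\}$ has probability at least $\frac kn(1-kq/n)\ge\frac kn(1-L^{-2})$. Let $A_i$ be the average of $\bar\psi(u_i,u_J)$ over the $(k-1)$-subsets $J$ of $Q^c$. By (3), the mean of the product is at most

$$\exp\Big(-an-d\sum_{i\in Q}(1-A_i)\Big). \tag{5}$$

We integrate over $u_{Q^c}$ by Hoeffding's device for U-statistics [14]. Put $n'=\lfloor(n-q)/(k-1)\rfloor\ge n/k$. The quantity $A_i$ is the mean of $\frac1{n'}\sum_b\bar\psi(u_i,u_{J_b})$ over a random sequence $J_1,\dots,J_{n'}$ of disjoint $(k-1)$-subsets of $Q^c$. Magnitudes in disjoint subsets are independent. For fixed $u_Q$, Jensen's inequality thus gives

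$$\int\exp\Big(d\sum_{i\in Q}A_i\Big)du_{Q^c}\le\big(\mathbb E\,e^{\zeta X}\big)^{n'},$$

where

$$\zeta=\frac{dq}{n'}\le\frac2L,\qquad X=\frac1q\sum_{i\in Q}\bar\psi(u_i,u_{J_1})\in[0,1].$$

Now $\mathbb Ee^{\zeta X}\le1+(e^\zeta-1)\mathbb EX\le\exp(\zeta(1+\zeta)\mathbb EX)$, while $q\,\mathbb EX=\sum_{i\in Q}\omega(u_i)$ and $d\zeta\le4$. The last integral is therefore at most $\prod_{i\in Q}e^{4+d\omega(u_i)}$.

Integrating (5) over $u_Q$ as well, we obtain the bound

$$e^{-an}\Big(e^4\int_0^1e^{-d(1-\omega(v))}dv\Big)^q.$$

We split this integral according to whether $\omega<1/L$, $1/L\le\omega<1/2$, or $\omega\ge1/2$. By Lemma 4.2 it is at most

$$e^{2-d}+\frac{2wL}k\,e^{-d/2}+\frac{4w}k\le\frac{e^4+5}{kL^3}.$$

This proves (4).

We now sum (4) over $x^*$ and $x$ and multiply by $2^{-n}$. This gives

$$\mathbb E\int_{\mathcal N}H\,d\mu\le e^{-an}(1+p)^n\le e^{-an+c_0\kappa n/\sqrt L}.$$

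For $q\ge R/2$ we have $\binom nqp^q\le(2ec_0/L)^q\le L^{-R/4}$, so that

$$\mathbb E\int_{\mathcal R}H\,d\mu\le n\,e^{-an}L^{-R/4}.$$

By Markov's inequality, w.h.p. neither integral exceeds $n$ times its bound. We conclude by the lower bound in (2), since $k2^{-k}$ is negligible compared with $\kappa$. ∎

### 4.2 Weight does not enter through the shell

**Proposition 4.4.** *Suppose that the formula is satisfiable and that the bounds of Lemma 4.3 hold. Consider an admissible algorithm and a stage $t_*$, chosen before the run, such that $G_{t_*}\le MH$ with $1\le M\le L^{\kappa n}$. Then, with $\mathbb P_F$-probability at least $1-2e^{-\kappa n}$, one of the following holds:*

*(a) some particle of stage $t_*$ has a positive weight smaller than $Me^{2\kappa n}\ell$;*

*(b) $\widehat\ell\le e^{-\kappa n}\ell$.*

*Proof.* By Lemmas 3.2 and 4.3, $\mathbb E_F\gamma_{t_*}(\mathcal N)\le Me^{\kappa n}\ell$. Hence $\gamma_{t_*}(\mathcal N)<Me^{2\kappa n}\ell$, except with probability $e^{-\kappa n}$. If moreover (a) fails, then no particle of positive weight lies in $\mathcal N$ at stage $t_*$.

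In that case, consider a final particle of positive weight. Almost surely its sign vector is a solution $x^*$, and its ancestor at stage $t_*$ is at distance more than $R$ from $x^*$. This distance changes by at most $R/2$ per stage. At the first later stage at which it is at most $R$, the ancestor therefore lies in $\mathcal R$.

Thus $\widehat\ell\le W$, where $W$ is the total final weight of the particles that have an ancestor in $\mathcal R$ at some stage after $t_*$. By Lemma 3.2,

$$\mathbb E_FW\le\sum_{t>t_*}\int_{\mathcal R}G_t\,d\mu\le TML^{-R/5}\ell\le e^{-2\kappa n}\ell,$$

because $R=\sqrt L\,\kappa n$. Markov's inequality finishes the proof. ∎

The last estimate has plenty of room, and remains true if one stage is added to the algorithm.

### 4.3 Volume of the level sets

**Lemma 4.5.** *W.h.p. both $B(\varepsilon_*,0)$ and $B(0,\kappa n)$ have measure at least $L^{2\kappa n}\ell$.*

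*Proof.* For the first set, draw $u$ uniformly and independently of the formula. Let $\mathcal W$ be the set of clauses waived by $\psi_{\varepsilon_*}$, and let $\ell_u$ be the fraction of assignments that satisfy all the other clauses. Two clauses share a variable with probability $O(1/n)$, and otherwise they are waived independently. Hence $|\mathcal W|/m\to L^{-3}$ in probability.

The set $\mathcal W$ does not depend on the signs of the literals. Conditionally on everything except the signs in $\mathcal W$, the mean of $\ell$ is therefore $\ell_u(1-2^{-k})^{|\mathcal W|}$. By Markov's inequality, with probability tending to 1,

$$\ell_u\ge\ell\exp(0.9\,aL^{-3}n)\ge\ell\exp(0.9\sqrt L\,\kappa n).$$

So w.h.p. the formula is such that this holds for at least half of the $u$. The first bound follows from $\mu(B(\varepsilon_*,0))=\int\ell_u\,du$.

For the second set, put each clause in a set $\mathcal W$ independently with probability $v=0.9\kappa/a\le L^{-7/2}$. Let $\ell'\ge\ell$ be the fraction of assignments that satisfy all clauses outside $\mathcal W$. Let $\ell''$ be the fraction that in addition violate between $0.8\kappa n$ and $\kappa n$ clauses.

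Condition on $\mathcal W$ and on the clauses outside it. A fixed assignment violates a binomial number of clauses of $\mathcal W$, and its mean is $(0.9+o(1))\kappa n$ for all typical $\mathcal W$. The conditional mean of $\ell'-\ell''$ is then $o(1)\ell'$, so $\ell''\ge\ell/2$ with probability tending to 1. Consequently, w.h.p. the average of $\ell''$ over $\mathcal W$ is at least $\ell/4$.

On the other hand, an assignment is counted in $\ell''$ only if all the clauses it violates fall in $\mathcal W$. This average is therefore at most $v^{0.8\kappa n}\mu(B(0,\kappa n))$, which gives $\mu(B(0,\kappa n))\ge L^{2.8\kappa n}\ell/4$. ∎

*Proof of Theorem 4.1.* Take $\psi=\psi_{\varepsilon_*}$ and $\theta=1/L$, and suppose that (2) and the conclusions of Lemmas 4.3 and 4.5 hold. These events do not involve the algorithm.

We have $G_{t_*}\le L^{\kappa n}H$, so Proposition 4.4 applies with $M=L^{\kappa n}$. In case (b) we are done. In case (a), Lemma 3.2 gives

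$$\widehat\ell_{t_*-1}\le N^2L^{\kappa n}e^{2\kappa n}\ell\le e^{4\kappa n}L^{\kappa n}\ell .$$

By the definition of $t_*$, the set at stage $t_*-1$ contains $B(\varepsilon_*,0)$ or $B(0,\kappa n)$. Hence $\ell_{t_*-1}\ge L^{2\kappa n}\ell$, and

$$\widehat\ell_{t_*-1}\le e^{4\kappa n}L^{-\kappa n}\ell_{t_*-1}\le e^{-\kappa n}\ell_{t_*-1}.\qquad∎$$

## 5 Statistical Analysis of the Final Estimator

Theorem 4.1 leaves one possibility open: the estimate might fall to about $\ell$ much too early and then stay there. We now exclude this for three schemes.

### 5.1 SSM with the step function

Here the levels are $1/2=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_J=0$, indexed without repetition. At each new level, selection and cloning are followed by one or more sweeps of the systematic Gibbs sampler.

**Theorem 5.1.** *Assume (1). W.h.p. the formula is such that, for all levels and numbers of sweeps chosen before the run, with $N,T\le e^{\kappa n}$, SSM with the step function satisfies*

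$$\mathbb P_F\big(\widehat\ell\le e^{-\kappa n}\ell\big)\ge1-3e^{-\kappa n}.$$

*Proof.* Put $\lambda_j=2\varepsilon_j$ and $\lambda_*=2\varepsilon_*$. Since $1-(1-\lambda_*)^k=L^{-3}$, we have $\lambda_*\ge1/(kL^3)$, and so $\ln(1/\lambda_*)\le2L$. Let $j_*$ be the first index with $\lambda_j\le\lambda_*$. Let $N_j$ be the number of survivors at level $j$, and $\widehat c_j=N_j/N$.

We shall prove that, except with probability $e^{-\kappa n}$, either the population dies out or

$$\widehat c_1\cdots\widehat c_{j_*-1}\ge e^{-an/2}. \tag{6}$$

This is enough. Indeed, apply Proposition 4.4 with $\psi=\psi_{\varepsilon_*}$, $\theta=1/L$ and $M=1$, at the first stage of level $j_*$. By (6) and Lemma 3.2, the positive weights there are at least $e^{-an/2-2\kappa n}$. By (2) this exceeds $e^{2\kappa n}\ell$, so (a) is impossible.

*Step 1: survival of one particle.* At level $\lambda$, call variable $i$ *central* if $u_i<\lambda$, and let $U$ be the set of central variables. A point belongs to the level set if and only if every violated clause contains a central variable.

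The range allowed in a Gibbs update depends on the other coordinates only through their signs and through which of them are central. It always contains the whole central interval. So after a complete sweep, conditionally on the earlier levels, on the cloning, and on the pairs $(x,U)$ of all particles, the central magnitudes are independent and uniform on $(0,\lambda)$. The same is true of the initial population.

Suppose that the next level is $\lambda e^{-h}$, and call this step *short* if $h\le L^{-2}$. Each central variable remains central independently with probability $e^{-h}$. The conditional survival probability of a particle is thus at least $e^{-h|U|}$.

By Harris's inequality [13], it is also at least the product, over the violated clauses, of the probabilities of keeping a central variable. For a short step, this probability is $e^{-h}$ if the clause has one central variable, and at least $1-h^2\ge e^{-2hL^{-2}}$ if it has more. Let $V_1(x,U)$ be the number of violated clauses with exactly one variable in $U$. The survival probability in a short step is then at least

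$$\exp\Big(-h\big[\min(|U|,V_1)+2L^{-2}V\big]\Big). \tag{7}$$

*Step 2: most points are good.* Write $\sigma=|U|/n$. Call the pair $(x,U)$ *regular* if

$$V\le6an\qquad\text{and}\qquad k\sigma V_1\le72an .$$

Fix a pair. We use the bound $\mathbb P(Z\ge s)\le(e\,\mathbb EZ/s)^s$ for a binomial variable $Z$. The first condition fails with probability at most $e^{-4an}$, and it implies the second if $z=k\sigma\le12$. If $z>12$, then $V_1$ is binomial with mean at most $2anz\,e^{-0.9z}$, and

$$\mathbb P(V_1\ge8an/z)\le\Big(\frac e4z^2e^{-0.9z}\Big)^{8an/z}\le e^{-4an}.$$

By Markov's inequality, w.h.p. the fraction of irregular pairs is at most $e^{-3an}$ for each value of $|U|$. We fix such a formula.

Call a point *good at level $\lambda$* if its pair is regular and, in case $\lambda\ge24a$, also $\sigma\ge\lambda/2$. Under $\mu$, the event $\sigma<\lambda/2$ has probability at most $e^{-\lambda n/8}$. At every level, the bad points therefore have measure at most $2e^{-3an}$.

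For a regular pair, $\min(|U|,V_1)\le n\sqrt{72a/k}\le9an/\sqrt D$. So for a good point, (7) is at least $e^{-hnf(\lambda)}$, where

$$f(\lambda)=\frac{12a}{L^2}+\begin{cases}9a/\sqrt D&\text{if }\lambda<24a,\\[2pt]144a/(k\lambda)&\text{if }\lambda\ge24a.\end{cases}$$

*Step 3: summing over the levels.* Put $h_j=\ln(\lambda_{j-1}/\lambda_j)$. All sums in this step run over short steps $j<j_*$. We have $\sum h_j\le2L$.

The steps with $\lambda_{j-1}<24a$ have $\sum h_j\le\ln(24DL^3)\le5\ln D$. For the other steps, $h_j/\lambda_{j-1}\le1/\lambda_j-1/\lambda_{j-1}$ and $\lambda_j\ge12a$, so that $\sum h_j/\lambda_{j-1}\le1/(12a)$. Since $D\ge L$, we get

$$\sum h_jf(\lambda_{j-1})\le a\Big(\frac{24}L+\frac{45\ln D}{\sqrt D}+\frac{12}D\Big)\le\frac a{20}. \tag{8}$$

*Step 4: the population.* Let $Z$ be binomial with parameters $N$ and $\pi$. Using $\mathbb E[1/(Z+1)]\le1/((N+1)\pi)$, we find

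$$\mathbb E\frac N{\max(Z,1)}\le1+2\,\mathbb E\frac{N-Z}{Z+1}\le\frac2\pi-1\le\pi^{-2}. \tag{9}$$

By monotonicity, the bound $\pi^{-2}$ also holds for $N$ independent trials whose success probabilities are at least $\pi$.

Let $\tau$ be the first level at which the population dies out or, after the sweeps, contains a bad point. Apply (9) successively to the short steps $j\le\min(\tau,j_*-1)$. By (8), the product of the factors $N/\max(N_j,1)$ over these steps has mean at most $e^{an/10}$. It is therefore at most $e^{an/5}$, except with probability $e^{-an/10}$.

At most $2L^3$ steps before $j_*$ are not short. Together they contribute a factor of at most $N^{2L^3}\le e^{2\sqrt L\,n/k}\le e^{an/5}$. So, except with probability $e^{-an/10}$, either the population dies out or

$$\widehat c_1\cdots\widehat c_j\ge e^{-an/2}\qquad\text{for all }j\le\min(\tau,j_*-1).$$

In the latter case, if $\tau<j_*$, then some level has a bad particle of weight at least $e^{-an/2}/N$. By Lemma 3.2 and Step 2, this has probability at most $(T+1)Ne^{an/2}\cdot2e^{-3an}\le e^{-an}$. Since $e^{-an/10}+e^{-an}\le e^{-\kappa n}$, we have proved (6). ∎

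### 5.2 Clause insertion

Suppose that the clauses are imposed one at a time, in order of decreasing marks. Call the algorithm *on-line* if its number of particles is fixed in advance, and everything it does before imposing a clause depends on the formula only through the clauses already imposed. This is the case for the Gibbs sampler with a prescribed number of updates per clause.

**Theorem 5.2.** *Assume (1). For every admissible on-line algorithm, w.h.p. the formula is such that*

$$\mathbb P_F\big(\widehat\ell\le e^{-\kappa n}\ell\big)\ge1-3e^{-\kappa n}.$$

*Proof.* Let $m'$ be the number of marks below $L^{-3}$. W.h.p. $2^{-k}m'\ge0.9\,aL^{-3}n\ge6\kappa n$. Let $t_*$ be the stage at which the last of the other $m-m'$ clauses is imposed.

Apply Proposition 4.4 with $\psi=\mathbb 1_{\{\xi<L^{-3}\}}$, $\theta=1/L$ and $M=1$. In case (a), since the positive weights are equal,

$$\widehat\ell_{t_*}\le Ne^{2\kappa n}\ell\le e^{3\kappa n}\ell .$$

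Given the marks, each of the remaining $m'$ clauses is independent of the population that it meets. It therefore multiplies the expected total weight by $1-2^{-k}$. Averaging over the clauses and the run, and setting $0/0=0$, the ratio $\widehat\ell/\widehat\ell_{t_*}$ has mean at most $\exp(-2^{-k}m')$.

Hence w.h.p. $\mathbb E_F[\widehat\ell/\widehat\ell_{t_*}]\le ne^{-6\kappa n}$. The ratio then exceeds $e^{-4\kappa n}$ with $\mathbb P_F$-probability at most $e^{-\kappa n}$. Outside this event, (a) implies (b). ∎

### 5.3 Tempering

Here $G_t=e^{-\beta_tV(x)}$, with $0=\beta_0\le\beta_1\le\dots\le\beta_T=\infty$. Without cloning this is annealed importance sampling, and with cloning it is population annealing. We need a larger density, but the moves may be any admissible ones.

**Theorem 5.3.** *Assume (1) and $D\ge1.6L$. W.h.p. the formula is such that every admissible tempering algorithm satisfies*

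$$\mathbb P_F\big(\widehat\ell\le e^{-\kappa n}\ell\big)\ge1-3e^{-\kappa n}.$$

*Proof.* We may assume that $\beta_{t_*}=0.99$ for some stage $t_*$. Otherwise we insert such a stage, with no cloning and no move, which does not change $\widehat\ell$. Take $\psi=0$ and $\theta=e^{-0.99}$. Then (3) holds because $1.6(1-\theta)>1.005$, and $G_{t_*}=H$.

Put $v=1.005\,an$. By Chernoff's and Markov's inequalities, w.h.p. $\mu(V>v)\le ne^{-can}$, with an absolute constant $c>0$.

Suppose that all particles have had $V\le v$ at the stages before $t\le t_*$. Then all weights at stage $t$ are at least $e^{-\beta_tv}/N$, since cloning only averages weights. By Lemma 3.2, the probability that $t$ is the first stage with a particle in $\{V>v\}$ is therefore at most

$$Ne^{\beta_tv}\int_{\{V>v\}}e^{-\beta_tV}d\mu\le Nn\,e^{-can}.$$

The sum over $t$ is at most $e^{-\kappa n}$, because $a\ge L^{7/2}\kappa$. Outside this event, all weights at stage $t_*$ are at least $e^{-0.995an}/N$. By (2) this exceeds $e^{2\kappa n}\ell$, so case (a) of Proposition 4.4, with $M=1$, is impossible. ∎

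### 5.4 Adaptive levels

In practice each level is chosen during the run, so that a prescribed fraction of the particles survives. Consider a grid of at most $Cn$ level sets, each with its own prescribed moves, with at most $e^{\kappa n}$ moves in all. The run selects a decreasing sequence from the grid, by any rule based on its past, and clones at each selected level. Its estimate is the product of the observed fractions.

**Corollary 5.4.** *For each $C$ there is $\rho_0=\rho_0(k,C)>0$, independent of $n$, with the following property. If every selected level but the last retains a fraction at most $\rho_0$ of the particles, then Theorems 4.1 and 5.1 hold for the adaptive algorithm, with probability at least $1-3e^{-\kappa n/2}$.*

*Proof.* Put $J=\lceil2n/\ln(1/\rho_0)\rceil$. A run with more than $J$ levels ends with $\widehat\ell\le e^{-2n}\le e^{-\kappa n}\ell$, by (2). The number of decreasing sequences of at most $J$ levels is at most $(eCn/J)^J$, which is at most $e^{\kappa n/2}$ if $\rho_0$ is small enough.

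When the adaptive run selects a given sequence, it coincides with the fixed-level run for that sequence driven by the same random numbers. Both theorems hold for all sequences at once, so a union bound gives the result. ∎

### 5.5 Remarks and comments

**Variance** With levels chosen in advance, $\widehat\ell$ is unbiased. In the settings of Theorems 5.1–5.3, the Paley–Zygmund inequality therefore gives $\mathbb E_F\widehat\ell^{\,2}\ge e^{\kappa n}\ell^2/12$. By contrast, the idealized algorithm of [4, Theorem 4.1] has asymptotic relative variance of order $\ln(1/\ell)/N$.

**Repetition** The probabilities of success are exponentially small. Hence the mean, the median and the maximum of polynomially many independent runs all fail as well.

**Local mixing** In Theorem 5.1 the Gibbs sampler has exactly the property described in [4, Section 4.2]: it mixes perfectly within each box. What fails is that the neighbourhoods of the solutions are cut off while they still form an exponentially small part of the level set.

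**Scope** For the functions (6) and (7) of [4], and for discrete or combined splitting, we prove only the alternative of Theorem 4.1. We do not treat adaptive levels outside the setting of Corollary 5.4, or the screening step used in [4, Algorithm 7.2]. Our results concern the product estimator, and do not say that the particles never find a solution. They need $k$ large, so they do not apply to the 3-SAT experiments of [4].

## 6 Conclusions and Further Research

For large $k$, splitting with local moves and levels chosen in advance cannot estimate all its level probabilities on random $k$-SAT beyond the density $2^k(\ln k+3\ln\ln k)/k$, even with $e^{\kappa n}$ particles and moves. No clause-by-clause smoothing changes this. For SSM with the step function, for on-line clause insertion, and for tempering at a somewhat larger density, the final count is exponentially too small.

Three questions remain. The first is to prove the analogue of (6) for the other smoothing functions, which would give final failure for them too, and to obtain final failure for discrete splitting. The second is to treat adaptive levels with an arbitrary rarity parameter. The third is to decide, for each $k\ge3$, whether splitting fails exactly at the reconstruction density.
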